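# The worst-case risk of estimating the linear predictor in Gaussian spatial lag models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial average focused information criterion compares submodels of a spatial lag model by their risk in estimating the linear predictor $\rho WY+X\beta$. We determine how small any method can make this risk when the weights and the design are least favourable. The model is Gaussian, with $n$ units, $1\le p<n/2$ covariates and a known, nonnegative, row-normalized $W$ with zero diagonal. The loss is the total squared error divided by the error variance. Up to absolute constants, the worst-case minimax risk is $\sqrt n+p\log(en/p)$ over $|\rho|<1$, and $p\log(en/p)$ over $0\le\rho<1$. For doubly stochastic weights the rates are $\sqrt n+p$ and $p$. Over $0\le\rho<1$, maximum likelihood in the full model attains these rates. Over $|\rho|<1$ it can fail to do so: in an example with $\rho$ near $-1$, all $2^p$ submodel fits have loss at least a constant times $\sqrt{np}$, with probability at least one half. Our upper bound for $|\rho|<1$ rests on an inequality between the eigenvalues and the singular values of a ratio of spatial filters.

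## 1 Introduction

The spatial lag model (SLM) is a standard tool for regression on regional and network data. Its likelihood theory goes back to Ord (1975). Lee (2004) proved asymptotic normality of the maximum likelihood estimator (MLE), and Gupta and Robinson (2018) allowed the dimension to grow. This theory assumes bounded row and column sums for both $W$ and $(I-\rho W)^{-1}$, together with asymptotic identification conditions.

Pandhare, Kappara and Mukhopadhyay (2025) brought the focused information criterion (FIC) of Claeskens and Hjort (2003) to the SLM. Their spatial average FIC (sAFIC) ranks submodels by the mean squared error of the fitted linear predictor, averaged over regions. Their conditions are much lighter than the classical ones. In one version they are a zero diagonal, row normalization, $|\rho|<1$ and a well-conditioned design. Under local misspecification, their formula gives the summed squared error a finite limiting mean, as in ordinary regression. This raises two questions. What risk can be guaranteed under such conditions alone? Does a choice among maximum likelihood fits achieve it?

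Earlier negative results concern the coefficients. Martellosio (2022) characterized failures of identification, and Martellosio and Hillier (2020) treated the bias of $\hat\rho$ caused by many covariates. Hayes and Levin (2024) gave lower bounds for estimating peer effects when the spatial lag is nearly collinear with other regressors. Collinearity need not harm fitted values, so these results do not settle either question. We know of no earlier bound on the risk of the linear predictor that is sharp over all row-normalized weights.

This paper answers both questions for Gaussian errors and nonnegative weights, in the worst case and up to absolute constants. Ordinary regression costs one unit of error variance per coefficient. In the SLM each covariate can cost $\log(en/p)$ units, even when $0.2\le\rho\le0.8$. The single parameter $\rho$ can cost $\sqrt n$ units when it may approach $-1$. Both lower bounds apply to all estimators, including those obtained by selection, averaging or shrinkage. We then show that no weight matrix or design is worse. The full-model MLE attains the optimal rate when $\rho$ is known to be nonnegative. Otherwise, for $1\ll p\ll n$, even an oracle choice among submodel MLEs can miss it.

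Several ingredients have known sources. The $\sqrt n$ bound is an instance of the slow rates caused by singular information (Rotnitzky et al., 2000). The logarithmic bound uses the classical reflection of autoregressive roots in the unit circle. It is related to Nielsen's inconsistency phenomenon for common explosive roots, discussed by Phillips and Magdalinos (2013). The analysis of the MLE uses the reparametrization of Olsen (1978) and a trace inequality of the kind found in Loewy and London (1978). Building an estimator from tests, and discretizing the point at which tests are constructed, are ideas of Le Cam (1986).

Section 2 formulates the problem and lists the rates. Section 3 gives the lower bounds and the networks behind them. Section 4 treats maximum likelihood, Section 5 constructs a rate-optimal estimator, and Section 6 concludes. Assumptions and proofs are collected in the appendices.

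## 2 Focused estimation and its minimax risk

### 2.1 Model and its likelihood

We observe
$$Y=\rho WY+X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),\tag{2.1}$$
where $\theta=(\rho,\beta,\sigma)$ is unknown. The design $X$ is a fixed $n\times p$ matrix of rank $p$, with $1\le p<n/2$. The known matrix $W$ belongs to the class $\mathcal W_n$ of nonnegative matrices with zero diagonal and unit row sums. The subclass $\mathcal D_n$ consists of those whose column sums also equal one. These assumptions apply throughout. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

Put $S_\theta=(I-\rho W)/\sigma$ and $\xi_\theta=S_\theta Y-X\beta/\sigma$. Up to a constant, the log-likelihood is
$$\log\det S_\theta-\tfrac12\|\xi_\theta\|^2.\tag{2.2}$$
A submodel $\mathcal S\subseteq\{1,\dots,p\}$ sets $\beta_j=0$ for $j\notin\mathcal S$. The wide model retains every covariate.

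### 2.2 The minimax problem

The focus is $\mu_W(\theta)=\rho WY+X\beta$, and the loss is
$$L(\hat\mu,\theta)=\sigma^{-2}\|\hat\mu-\mu_W(\theta)\|^2.$$
The sAFIC with uniform weights is designed to make $\sigma^2E_\theta L$ small. Since $\mu_W(\theta)=Y-\epsilon$, the loss also measures how well residuals recover the innovations.

For a range $\mathcal P\subseteq(-1,1)$ of values of $\rho$, define
$$R(W,X,\mathcal P)=\inf_{\hat\mu}\ \sup_{\rho\in\mathcal P,\ \beta\in\mathbb R^p,\ \sigma>0}E_\theta L(\hat\mu,\theta).$$
The estimator may depend on $W$ and $X$. Theorems 1, 2 and 5 show that $\sup_{W,X}R(W,X,\mathcal P)$ lies between two absolute multiples of the following quantities.

| | $0\le\rho<1$ | $-1<\rho<1$ |
|---|---|---|
| $W\in\mathcal D_n$ | $p$ | $\sqrt n+p$ |
| $W\in\mathcal W_n$ | $p\log(en/p)$ | $\sqrt n+p\log(en/p)$ |

To treat the two rows together, write
$$\Lambda(q)=\begin{cases}q,&W\in\mathcal D_n,\\ q\log(en/q),&\text{otherwise.}\end{cases}$$

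## 3 Lower bounds and least favourable networks

### 3.1 The lower bounds

The first theorem limits what any modification of the sAFIC can guarantee.

**Theorem 1.**

1. *For every $W$, $X$ and nonempty $\mathcal P$, we have $R(W,X,\mathcal P)\ge p$.*
2. *For $n\ge8$ there is a permutation matrix $W\in\mathcal D_n$ such that $R(W,X,(-1,1))\ge c\sqrt n$ for every $X$. The bound holds even if $\beta=0$ is known.*
3. *There are a matrix $W\in\mathcal W_n$ with real eigenvalues and a design with $X^\top X=nI$ such that*
$$R(W,X,[0.2,0.8])\ge c\,p\log(en/p).$$
*The bound holds even if $\sigma=1$ is known. For $p\le6$, the column sums of $W$ can be taken to be at most 2.*

### 3.2 Examples of weight matrices

1. **Directed odd cycles.** Arrange the units in directed cycles of lengths three and five. Near $\rho=-1$, a change in $\rho$ is cancelled to first order by a change in $\sigma$. Values of $\rho$ at distance of order $n^{-1/4}$ then cannot be reliably distinguished.

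2. **Concentric rings.** Take rings of sizes $2,6,24,96,\dots$. Each unit outside the centre puts weight $2/3$ on its own ring and $1/3$ on the next inner ring. The standardized ring means follow an autoregression that is stable at $\rho=0.7$ and explosive at $\rho=0.8$. One covariate can imitate the explosive trend. The two cases are then confounded, while their innovations differ on each of about $\log_4 n$ rings.

3. **Acyclic layers.** In the ring network, contrasts within rings carry a little information about $\rho$, which accumulates if the network is replicated. We remove it by letting units depend only on earlier layers, with weights derived from the series
$$\frac{z+z^2}{1-5z+6z^2-z^3}.$$
Here $\rho$ and $1-\rho$ can be confounded exactly, using three covariates per copy of the network and four more in total.

**Remark 1.** The networks in part 3 of Theorem 1 have real spectrum and are row-normalized, so they meet both versions of the conditions in Pandhare et al. (2025). Our risks are suprema over the parameters. Part 2 uses $\rho$ within $n^{-1/4}$ of $-1$, and part 3 does not confine $\beta$ to an $n^{-1/2}$-neighbourhood of zero. There is no conflict with pointwise limit theorems such as those of Lee (2004).

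## 4 The risk of maximum likelihood

### 4.1 Nonnegative dependence

The next theorem requires no bound on the column sums and no identification condition. It holds uniformly as $\rho\uparrow1$.

**Theorem 2.** *The wide-model MLE $\hat\theta$ over $\rho\in[0,1)$ exists almost surely. For every $W\in\mathcal W_n$, every $X$ and every $\theta$ with $0\le\rho<1$,*
$$E_\theta L(\mu_W(\hat\theta),\theta)\le C\Lambda(p).$$

### 4.2 Dependence of unknown sign

Let $\hat\mu_{\mathcal S}$ be the maximum likelihood fit of submodel $\mathcal S$ over $|\rho|<1$. These fits are the candidates ranked by the FIC and the sAFIC.

**Theorem 3.** *Let $p$ be even, let $n-p$ be divisible by three, and let $n$ exceed an absolute constant. There are $W\in\mathcal D_n$, $X$ and $\theta$, with $\rho=-1+1/n$, such that*
$$P_\theta\Big\{\min_{\mathcal S}L(\hat\mu_{\mathcal S},\theta)\ge c\sqrt{np}\Big\}\ge\tfrac12.$$

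For $p$ of order $\sqrt n$, every selection rule therefore has risk at least $cn^{3/4}$ in this example. The estimator of the next section has risk $O(\sqrt n)$ there.

## 5 A rate-optimal estimator

### 5.1 An inequality for spatial filters

Two parameter values give $Y$ the same covariance exactly when the ratio $B=S_{\theta_1}S_{\theta_0}^{-1}$ is orthogonal. The next theorem shows that a nearly orthogonal ratio has most of its eigenvalues near one.

**Theorem 4.** *Let $W\in\mathcal W_n$, $\rho_0,\rho_1\in(-1,1)$ and $\lambda>0$. Let $B=\lambda(I-\rho_1W)(I-\rho_0W)^{-1}$ have eigenvalues $f_j$ and singular values $s_j$. Then*
$$\sum_{j=1}^n\left|\frac{f_j-1}{f_j+1}\right|^2\le C\sum_{j=1}^n|\log s_j|.$$

This is a quantitative counterpart of identification from second moments (Martellosio, 2022, Proposition 3.2). In form it resembles the inequality of Powers and Størmer (1970) for positive semidefinite matrices, although $B$ need not be normal.

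The inequality explains the term $\sqrt n$. Covariances that are hard to distinguish satisfy $\sum_j\log^2s_j=O(1)$, which makes the right side $O(\sqrt n)$.

### 5.2 The algorithm and its risk

1. For each candidate $\theta$, form the standardized residual $\xi_\theta$.
2. Accept $\theta$ at level $\ell=1,2,\dots$ if $\xi_\theta$ passes the checks specified in Appendix B.6. The true value fails them with probability at most $Ce^{-c\ell}$.
3. Choose $\hat\theta$ accepted at the lowest possible level, and report $\hat\mu=\mu_W(\hat\theta)$. If no value is accepted at any level, report $\hat\mu=Y$.

**Theorem 5.** *For every $W\in\mathcal W_n$, every $X$ and every $\theta$ with $|\rho|<1$, this estimator satisfies*
$$E_\theta L(\hat\mu,\theta)\le C\{\sqrt n+\Lambda(p)\}.$$

**Remark 2.** The construction establishes that the lower bounds are sharp. We do not claim that it can be computed efficiently.

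## 6 Concluding remarks and future directions

We have found the worst-case order of the risk targeted by the uniformly weighted sAFIC in the Gaussian SLM. Unequal column sums can multiply the regression rate $p$ by a logarithm, and negative dependence can add $\sqrt n$. Within our class of weights there is no further loss. For nonnegative dependence, variable selection improves the worst case of the wide fit by at most a constant factor. For dependence of unknown sign and $1\ll p\ll n$, an optimal procedure must go beyond selection among MLEs.

Three problems remain open here: a practical estimator attaining Theorem 5, the rates for kernel-weighted losses, and the extension to non-Gaussian errors.

## A Appendix: Assumptions and preliminary facts

**Assumption 1.** The matrix $W$ is known and nonnegative, with zero diagonal and unit row sums.

**Assumption 2.** The design is fixed and has rank $p$, where $1\le p<n/2$.

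**Assumption 3.** The errors are $N_n(0,\sigma^2I)$, and $|\rho|<1$.

### A.1 Notation

Singular values $s_j(H)$ are listed in decreasing order. The spectral, Frobenius and nuclear norms are $\|H\|$, $\|H\|_F$ and $\|H\|_*$, and $\langle H,H'\rangle=\operatorname{tr}(H^\top H')$. A contraction is a matrix of spectral norm at most one.

Let $\|\cdot\|_\circ$ be the spectral norm if $W\in\mathcal D_n$, and the maximum absolute row sum otherwise. In both cases $\|W\|_\circ=1$. On $[1,n]$ the function $\Lambda(q)$ increases, while $\Lambda(q)/q$ is nonincreasing and at least one.

Put $G(\rho)=W(I-\rho W)^{-1}$. A *filter* is a matrix $a(I-\rho W)$ with $a>0$ and $|\rho|<1$. Filters commute, have positive determinant and form a convex cone.

For an ordered pair $(\theta_0,\theta_1)$, write $S_i=S_{\theta_i}$, $\xi_i=\xi_{\theta_i}$, $\Delta=\xi_1-\xi_0$ and $\lambda=\sigma_0/\sigma_1$. Define
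$$B=S_1S_0^{-1}=\lambda\{I-(\rho_1-\rho_0)G(\rho_0)\},\qquad K=(S_1-S_0)(S_1+S_0)^{-1},$$
$$\varphi(t)=\log\det\{(1-t)S_0+tS_1\},\qquad 0\le t\le1.$$
The eigenvalues of $K$ are $\kappa_j=(f_j-1)/(f_j+1)$, where the $f_j$ are those of $B$. Directly from the definitions,
$$\xi_1=B\xi_0+BX\beta_0/\sigma_0-X\beta_1/\sigma_1,\qquad L(\mu_W(\theta_1),\theta_0)=\|\xi_1/\lambda-\xi_0\|^2.\tag{A.1}$$

### A.2 Standard results

- *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For $\xi\sim N_n(0,I)$,
$$P(|\xi^\top H\xi-\operatorname{tr}H|>u)\le2\exp\{-c\min(u^2/\|H\|_F^2,\ u/\|H\|)\}.$$
- *Inequalities of Schur and Weyl* (Bhatia, 1997). The eigenvalues $h_j$ of $H$ satisfy $\sum|h_j|^2\le\|H\|_F^2$. If $H$ is invertible, then $\sum|\log|h_j||\le\sum|\log s_j(H)|$. For any matrix, $\|H\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum.
- *Auerbach's lemma, with the Hahn–Banach theorem.* For a space of matrices of dimension at most $d$, there are contractions $T_1,\dots,T_d$ such that $\|V\|_*\le\sum_m|\langle T_m,V\rangle|$ for all $V$ in the space.
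- *Jankov–von Neumann theorem* (Bertsekas and Shreve, 1978, Proposition 7.49). A Borel subset of a product of Polish spaces has a universally measurable projection, on which it admits a universally measurable selection.

### A.3 Properties of filters

**Lemma 1.**

1. *For $j\le\operatorname{rank}W$, the function $\rho\mapsto1/s_j(G(\rho))$ is 1-Lipschitz.*
2. *Any two filters satisfy $\|S(S+S')^{-1}\|_\circ\le2$.*
3. *If $\|H\|_\circ\le a$ with $a\ge1$, then $\sum_{j\le m}\log_+s_j(H)\le m\log a+\Lambda(m)$ for $1\le m\le n$.*
4. *Let $f(w)=\lambda(1-\rho_1w)/(1-\rho_0w)$ and $\kappa=(f-1)/(f+1)$. Then $|\kappa(w)|\le1$ for $|w|\le1$. In particular, $|\kappa_j|\le1$.*

*Proof.* 1. By the min–max principle,
$$1/s_j(G(\rho))=\min_E\ \max_{0\ne y\in E}\ \|y-\rho Wy\|/\|Wy\|,$$
where $E$ ranges over the $j$-dimensional subspaces on which $W$ is injective. Each ratio is 1-Lipschitz in $\rho$.

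2. Scale so that $S=a(I-\rho W)$ and $S'=a'(I-\rho'W)$ with $a+a'=1$. With $\bar\rho=a\rho+a'\rho'$,
$$S(S+S')^{-1}=aI+aa'(\rho'-\rho)G(\bar\rho).$$
For either choice of sign, $1\pm\bar\rho\ge aa'\{(1\pm\rho)+(1\pm\rho')\}\ge aa'|\rho-\rho'|$. Now use $\|G(\bar\rho)\|_\circ\le1/(1-|\bar\rho|)$.

3. This is immediate for the spectral norm. Otherwise $\|H\|_F^2\le na^2$, so $s_j(H)\le a\sqrt{n/j}$. Finally, $\sum_{j\le m}\log(n/j)\le m\log(en/m)$.

4. The real part of $(1-\rho_1w)(1-\rho_0\bar w)$ is affine in each $\rho_i$. At the corners of $[-1,1]^2$ it equals $|1\pm w|^2$ or $1-|w|^2$. Hence $\operatorname{Re}f\ge0$ on the disc. ∎

## B Appendix: Proofs

### B.1 Proof of Theorem 1

For part 1, fix $\rho$ and $\sigma=1$. The problem becomes the estimation of a $p$-dimensional normal mean, which has minimax risk $p$.

The other parts use the following lemma. It says that each covariate can conceal one singular value of $B$, whatever its size.

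**Lemma 2.** *Let $\sigma_0=1$ and $\sigma_1\in[1/2,2]$. Suppose that $\sum_{j\notin\mathcal J}\log^2s_j(B)\le a$ for an index set with $|\mathcal J|\le p$. There is a subspace of dimension at most $|\mathcal J|$ with the following property. If the column space of $X$ contains it, then every estimator has risk at least*
$$c(a)(\rho_1-\rho_0)^2\sum_{j>p}\min\{1,s_j(W)^2\}$$
*at some $(\rho_i,\beta,\sigma_i)$, $i\in\{0,1\}$. Here $c(a)>0$ depends only on $a$. If $\mathcal J$ is empty, one can take $\beta=0$.*

*Proof.* Let $B=\sum_js_ju_jv_j^\top$ be a singular value decomposition. For $j\in\mathcal J$, put $v_j$ in the subspace if $s_j<1$, and $u_j$ if $s_j>1$. Under hypothesis $i$, fix $(\rho_i,\sigma_i)$ and draw $X\beta/\sigma_i$ from the centred normal law with covariance
$$\sum_{j\in\mathcal J}(s_j^{-2}-1)_+v_jv_j^\top\quad(i=0),\qquad\sum_{j\in\mathcal J}(s_j^2-1)_+u_ju_j^\top\quad(i=1).$$
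Under both hypotheses, the coordinates $v_j^\top S_0Y=s_j^{-1}u_j^\top S_1Y$ are independent centred normal variables. For $j\in\mathcal J$ both variances equal $\max(1,s_j^{-2})$. For other $j$ they are $1$ and $s_j^{-2}$. The marginal densities $g_0,g_1$ of $Y$ therefore satisfy
$$\int\min(g_0,g_1)\ge\tfrac12\Big(\int\sqrt{g_0g_1}\Big)^2=\tfrac12\prod_{j\notin\mathcal J}\frac1{\cosh\log s_j}\ge\tfrac12e^{-a/2}.$$

Let $M_X$ project orthogonally off the columns of $X$, and put $Q=\|M_XWY\|^2$. For every $Y$ and any two values of $\beta$, the losses under the two hypotheses sum to at least $(\rho_1-\rho_0)^2Q/8$. Under hypothesis 0 the covariance of $S_0Y$ dominates $I$. Hence, by Lemma 1(1),
$$E_0Q\ge\sum_{j>p}s_j(G(\rho_0))^2\ge\tfrac14\sum_{j>p}\min\{1,s_j(W)^2\}.$$
We may assume $E_0Q>0$. Then $Q/E_0Q$ is a combination of independent $\chi_1^2$ variables with nonnegative weights $a_i$ summing to one. Chernoff's bound gives
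$$P_0(Q\le\delta E_0Q)\le e^{1/2}\prod_i(1+a_i/\delta)^{-1/2}\le\sqrt{e\delta}.$$
Choose $\delta$ so that $\sqrt{e\delta}=e^{-a/2}/4$, and integrate the sum of the losses against $\min(g_0,g_1)$. ∎

**Odd cycles.** Every $n\ge8$ is a sum of threes and fives. Let $W$ be the corresponding union of directed cycles. It is orthogonal, and its eigenvalues satisfy $|1+w|\ge c$. Put $t=n^{-1/4}/4$, $r_0=1-t$, $r_1=1-2t$, $\rho_i=-r_i$ and $\sigma_1^2=r_1/r_0$. The squared singular values of $B$ are
$$\frac{(1-r_1)^2/r_1+|1+w|^2}{(1-r_0)^2/r_0+|1+w|^2}=1+O(t^2).$$
Lemma 2 applies with $\mathcal J=\emptyset$ and gives the bound $ct^2(n-p)$. This proves part 2.

For part 3 we may assume that $n/p$ exceeds a large absolute constant. Otherwise part 1 suffices, with equal off-diagonal weights. We take $\sigma_0=\sigma_1=1$. The number of singular values of $B$ different from one is the rank of
$$S_1^\top S_1-S_0^\top S_0=(\rho_1-\rho_0)\{(\rho_0+\rho_1)W^\top W-W-W^\top\}.\tag{B.1}$$
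Only the column space of $X$ matters, so we can always arrange $X^\top X=nI$.

**Rings, for $p\le6$.** Let $m=\lfloor\log_4\{(n-2)/2\}\rfloor$. Take rings of sizes $n_0=2$ and $n_k=6\cdot4^{k-1}$ for $1\le k\le m$, which use $2\cdot4^m$ units. The two units of ring 0 point to each other. A unit in ring $k\ge1$ spreads weight $2/3$ equally over the other units of its ring, and weight $1/3$ equally over ring $k-1$. The remaining units, at least two in number, form a separate group with equal weights. All column sums are at most 2.

The matrix $W$ splits orthogonally into its actions on vectors that are constant on groups and on contrasts within groups. On the contrasts in a group of size $n'$, it is a scalar in $[-1/(n'-1),0]$. In the orthonormal basis of ring indicators, it is a lower bidiagonal matrix $T$ with
$$T_{00}=1,\qquad T_{10}=1/\sqrt3,\qquad T_{kk}=2/3\ \ (k\ge1),\qquad T_{k,k-1}=2/3\ \ (k\ge2).$$
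In particular, the eigenvalues of $W$ are real.

The last column of $T-\frac23I$ is zero, and its other columns are orthogonal with length $2/3$. Thus $\frac32T^\top T-T-T^\top$ has rank one. Take $\rho_0=0.7$ and $\rho_1=0.8$. By (B.1), only one singular value of this block of $B$ differs from one. All other blocks contribute at most $C+\sum_k(n_k-1)^{-1}\le C'$ to $\sum\log^2s_j(B)$.

The even-numbered columns of $T$ are orthogonal and have length at least $2/3$. So $W$ has at least $m/2$ singular values that are at least $2/3$. Lemma 2 gives the bound $c(m/2-p)$, which has order $\log n$.

**Acyclic layers, for $p\ge7$.** Put $a(z)=z+z^2$ and $b(z)=1-5z+6z^2-z^3$. The coefficients of $1/b$ begin $1,5,19$ and obey $d_k=5d_{k-1}-6d_{k-2}+d_{k-3}$. Induction gives $2d_{k-1}\le d_k\le5d_{k-1}$. Hence
$$a(z)/b(z)=\sum_{k\ge1}g_kz^k,\qquad g_k\ge0,\qquad\sum_{k\ge1}g_k8^{-k}=72/239<1.$$

Let $m=\lfloor\log_{64}(n/p)\rfloor$, and take layers of sizes $64^k$ for $0\le k<m$. A unit in layer $k$ spreads weight $g_{k-l}8^{-(k-l)}$ equally over layer $l$, for each $l<k$. This matrix annihilates contrasts within layers. In the orthonormal basis of layer indicators it equals $T=a(Z)b(Z)^{-1}$, where $Z$ is the $m\times m$ lower shift.

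We have $I-\rho T=b_\rho(Z)b(Z)^{-1}$, where $b_\rho=b-\rho a$ has coefficients
$$(1,\ -5-\rho,\ 6-\rho,\ -1).$$
Replacing $\rho$ by $1-\rho$ reverses this sequence and changes its sign, so its autocorrelations are unchanged. These autocorrelations are the entries of $b_\rho(Z)^\top b_\rho(Z)$ outside the last $3\times3$ diagonal block. For $\rho_0=0.2$ and $\rho_1=0.8$, the matrix (B.1) of this network therefore has rank at most three.

The matrix $a(Z)$ has $\lfloor m/2\rfloor$ orthogonal columns of length at least one, and $\|b(Z)\|\le13$. So $T$ has $\lfloor m/2\rfloor$ singular values that are at least $1/13$.

Take $h=\lfloor(p-4)/3\rfloor\ge p/9$ disjoint copies, which use at most $n/63$ units. Let two of the remaining units point to each other, and let every other unit give its unused weight to the first of them. The resulting $W$ lies in $\mathcal W_n$ and has eigenvalues $0$ and $\pm1$.

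This completion fills two previously zero columns. It decreases no singular value, and it changes (B.1) in only two rows and two columns. Thus (B.1) has rank at most $3h+4\le p$. Lemma 2, with $\mathcal J=\{j:s_j(B)\ne1\}$, gives the bound $c(h\lfloor m/2\rfloor-p)$. This has order $p\log(en/p)$. ∎

### B.2 Uniform bounds for residuals

The first lemma compares a log-determinant with a trace from which $2q$ directions have been removed.

**Lemma 3.** *Let $M$ be an orthogonal projection of rank $n-2q$, where $1\le q<n/2$, and put $A=M(B-I)$. For $0<t_*\le1/8$,*
$$\min_{t_*\le t\le1/2}\varphi'(t)\le\operatorname{tr}A+Ct_*\|A\|_F^2+C\Lambda(q)/t_*.$$

*Proof.* Let the columns of $U$ and $Q$ be orthonormal bases of the range and kernel of $M$. Put $B_t=I+t(B-I)$, $\operatorname{vol}F=\det(F^\top F)^{1/2}$ and $\psi(t)=\log\operatorname{vol}(B_t^\top U)$. Jacobi's complementary minor identity, applied to $B_tB_t^\top$, gives
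$$\psi(t)=\varphi(t)-\varphi(0)+\log\operatorname{vol}(B_t^{-1}Q).$$
For $0<t\le1/4$ we have $B_t^{-1}=HB_{2t}^{-1}$, where $H=2I-B_t^{-1}$. Lemma 1(2) gives $\|H\|_\circ\le6$. Since $H$ multiplies $2q$-dimensional volumes by at most $\prod_{j\le2q}s_j(H)$, Lemma 1(3) yields
$$\varphi(2t)-\varphi(t)\le\psi(2t)-\psi(t)+C\Lambda(q).\tag{B.2}$$

The inequality $\log x\le x-1$ gives $\psi(2t)\le2t\operatorname{tr}A+2t^2\|A\|_F^2$.

Let $\alpha_j$ be the eigenvalues of $U^\top(B-I)U$. Then $\sum\alpha_j=\operatorname{tr}A$, $\sum|\alpha_j|^2\le\|A\|_F^2$, and
$$\psi(t)\ge\log|\det(U^\top B_tU)|=\sum_j\log|1+t\alpha_j|.$$
Every complex $z$ satisfies
$$\int_1^2\{\log|1+uz|-u\operatorname{Re}z\}\,du\ge-C|z|^2.$$
For $|z|\le1/4$ this follows from Taylor's formula. For larger $|z|$, write $\log|1+uz|=\log|z|+\log|u+1/z|$ and use the local integrability of the logarithm.

Consequently, some $t\in[t_*,2t_*]$ satisfies $\psi(t)\ge t\operatorname{tr}A-Ct_*^2\|A\|_F^2$. Insert the two bounds on $\psi$ in (B.2), divide by $t$, and apply the mean value theorem. ∎

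**Lemma 4.** *There are absolute constants $t_*\in(0,1/8]$ and $C_0$ with the following property. Let $0<\eta\le1$, and let $q$ be an integer with $p+1\le q\le n/24$. For each $\theta_0$, with $P_{\theta_0}$-probability at least $1-Ce^{-c\eta^2q}$, all $\theta_1$ satisfy*
$$\xi_0^\top\Delta\ge\min_{t_*\le t\le1/2}\varphi'(t)-\tfrac14\|\Delta\|^2-C_0\Lambda(q),\tag{B.3}$$
$$\sum_{j>2q}s_j(B)^2\le n+\|\xi_1\|^2-\|\xi_0\|^2+\eta\|\Delta\|^2+10\sqrt q\,\|\Delta\|,\tag{B.4}$$
$$\sqrt n\,|\lambda-1|\le C_0(\sqrt q+\|\Delta\|).\tag{B.5}$$

*Proof. Choice of a projection.* Write $G=G(\rho_0)$ and $\xi=\xi_0$. Let $M_0$ be an orthogonal projection of rank $n-q$ that annihilates $X$ and $GX\beta_0$. By (A.1), $M_0\Delta=M_0(B-I)\xi$ for all $\theta_1$.

Minimize $\|M(G-gI)\|_F$ over real $g$ and orthogonal projections $M\preceq M_0$ of rank $n-2q$. The minimum is attained. At a minimizer, $G_0=G-gI$ satisfies $\operatorname{tr}(MG_0)=0$. We may take $M_0-M$ to project onto the leading $q$ left singular vectors of $M_0G_0$, chosen within the range of $M_0$.

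Put $\tau=\|MG_0\|$. Let $\Psi$ be the symmetric contraction that is the identity on the range of $M$, vanishes on the kernel of $M_0$, and multiplies the $j$th of those singular vectors by $\tau/s_j(M_0G_0)$, with $0/0=0$. With $\Phi=\|\Psi G_0\|_F$,
$$\|\Psi G_0\|=\tau,\qquad\Phi^2=q\tau^2+\|MG_0\|_F^2,\qquad|\langle\Psi,\Psi G_0\rangle|=|\operatorname{tr}\{(\Psi-M)\Psi G_0\}|\le q\tau\le\sqrt q\,\Phi.$$

Let $F_1=I/\sqrt n$ and $F_2=G_0/\Phi$. Write $B-I=u_1F_1+u_2F_2$ and $\nu^2=u_1^2+u_2^2$. If $\Phi=0$, both $M$ and $\Psi$ annihilate $G_0$, and the second term is omitted in what follows. We have
$$\|\Psi(B-I)\|_F^2\ge(1-2q/n)u_1^2+u_2^2-2\sqrt{q/n}\,|u_1u_2|\ge\nu^2/2.$$

*Concentration.* For $\Gamma\in\{M,\Psi\}$, each $\Gamma F_a$ has Frobenius norm at most one and spectral norm at most $q^{-1/2}$. None of these matrices depends on $\theta_1$. By the Hanson–Wright inequality, with the stated probability,
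$$|\langle\Gamma F_a\xi,\Gamma F_b\xi\rangle-\langle\Gamma F_a,\Gamma F_b\rangle|\le\eta/8,\qquad|\xi^\top MF_a\xi-\operatorname{tr}(MF_a)|\le\sqrt q,\qquad\|(I-M)\xi\|^2\le4q$$
for all $a$, $b$ and $\Gamma$. On this event, $\|\Gamma\Delta\|^2$ differs from $\|\Gamma(B-I)\|_F^2$ by at most $\eta\nu^2/4$. Taking $\Gamma=\Psi$ gives $\nu\le2\|\Delta\|$. With $A=M(B-I)$, it follows that
$$\|A\|_F^2\le(1+\eta)\|\Delta\|^2,\qquad|\xi^\top\Delta-\operatorname{tr}A|\le2\sqrt q\,\|\Delta\|+\sqrt{2q}\,\nu\le5\sqrt q\,\|\Delta\|.\tag{B.6}$$

*The three inequalities.* For (B.3), combine (B.6) with Lemma 3, take $t_*$ small enough, and use $5\sqrt q\,\|\Delta\|\le\|\Delta\|^2/8+50q$. Since $\eta\le1$, the constants do not depend on $\eta$.

For (B.4), use (B.6) in
$$\sum_{j>2q}s_j(B)^2\le\|MB\|_F^2=n-2q+2\operatorname{tr}A+\|A\|_F^2.$$

For (B.5), let $P$ be the coordinate projection onto the columns of $W$ whose sums are at most 2. Then $\operatorname{tr}P\ge n/2$ and $\|WP\|\le\sqrt2$. The matrix
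$$H=(B-I)(I-\rho_0W)P=\{(\lambda-1)I+(\rho_0-\lambda\rho_1)W\}P$$
has norm at most $3(1+|\lambda-1|)$. Because $W$ has zero diagonal, its trace is $(\lambda-1)\operatorname{tr}P$. Splitting $H=(I-M)H+MH$ gives
$$\tfrac n2|\lambda-1|\le6q(1+|\lambda-1|)+3\sqrt n\,\|A\|_F.$$
Since $q\le n/24$, (B.5) follows from (B.6). ∎

We also record how tail bounds will be integrated. Put $\tilde L=L/(1+\|\xi_0\|^2/n)$, where $\theta_0$ is the true value. By the Cauchy–Schwarz inequality, for any $r>0$,
$$P(\tilde L>\ell r)\le Ce^{-c\ell}\ \text{ for all integers }\ell\ge1\quad\Longrightarrow\quad EL\le C'r.\tag{B.7}$$

### B.3 Proof of Theorem 2

*Existence.* The kernel of $I-W$ has dimension equal to the number of closed communicating classes of $W$. Each class has at least two units, so $\operatorname{rank}(I-W)\ge n/2>p$. Hence $M_X(I-W)Y\ne0$ almost surely. The vectors $(I-\rho W)^{-1}X\beta$ with $0\le\rho<1$ form a null set, since $p+1<n$. The concentrated log-likelihood is thus almost surely continuous on $[0,1)$. It tends to $-\infty$ as $\rho\uparrow1$, so it has a maximum.

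*Concavity.* Let $\theta_0$ be true and $\theta_1=\hat\theta$, so that $\|\xi_1\|^2=n$. Join the two points linearly in $(1/\sigma,\rho/\sigma,\beta/\sigma)$. The path $\theta_t$ stays in the parameter set, and along it (2.2) equals $\varphi(t)-\frac12\|\xi_0+t\Delta\|^2$. Optimality at $t=1$ gives
$$\varphi'(1)\ge\xi_0^\top\Delta+\|\Delta\|^2=n-\xi_1^\top\xi_0.\tag{B.8}$$
We have $\varphi''(t)=-\operatorname{tr}H_t^2$, where $H_t=(S_1-S_0)S_{\theta_t}^{-1}$ is a real combination of $I$ and $G(\rho_t)$. Since $\rho_t\ge0$, the off-diagonal entries of $H_t$ have a common sign. Hence $\operatorname{tr}H_t^2\ge0$, and $\varphi$ is concave. On the event of Lemma 4 with $\eta=1$, (B.3) and (B.8) now give $\|\Delta\|^2\le C\Lambda(q)$.

*A bound valid for every sample.* Since $\varphi'(1)=n-\operatorname{tr}B^{-1}$, (B.8) also gives $\operatorname{tr}B^{-1}\le\sqrt n\,\|\xi_0\|$. The eigenvalues $w$ of $W$ lie in the unit disc and sum to zero. At least a third of them therefore have $x=\operatorname{Re}w\le1/2$. For those,
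$$\operatorname{Re}\frac{1-\rho_0w}{1-\rho_1w}\ge\frac{(1-\rho_0x)(1-\rho_1x)}4\ge\frac1{16}.$$
For the others this real part is nonnegative, by the proof of Lemma 1(4). Thus $1/\lambda\le48\|\xi_0\|/\sqrt n$. By (A.1), we always have $\tilde L\le Cn$.

*Conclusion.* On the event of Lemma 4, the inequality $\sqrt L\le\|\Delta\|+\sqrt n\,|\lambda-1|/\lambda$ and (B.5) give $\tilde L\le C\Lambda(q)$. Taking $q=\ell(p+1)$ yields
$$P\{\tilde L>C\ell\Lambda(p)\}\le Ce^{-c\ell}.$$
When $\ell(p+1)>n/24$, the same bound follows from $\tilde L\le Cn$. Apply (B.7). ∎

### B.4 Proof of Theorem 3

Let $W$ consist of $p/2$ mutual pairs and $h=(n-p)/3$ directed triangles. The covariates are the indicators of the $p$ paired units. Take $\rho=-1+1/n$, $\sigma=1$ and $\beta=(b,\dots,b)^\top$.

Let $y$ and $W_\triangle$ be the parts of $Y$ and $W$ belonging to the triangles. Every submodel has loss at least $(\hat\rho_{\mathcal S}-\rho)^2\|y\|^2$. Splitting $y$ into triangle means and contrasts gives
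$$\|y\|^2=u_1+u_2,\qquad m:=\frac{y^\top W_\triangle y}{\|y\|^2}=\frac{u_1-u_2/2}{u_1+u_2}\ge-\frac12,$$
where $u_1\sim\chi_h^2/(1-\rho)^2$ and $u_2\sim\chi_{2h}^2/(1+\rho+\rho^2)$. For large $n$, with probability at least $3/4$,
$$\|y\|^2\ge n/4,\qquad|m+1/3|\le C/\sqrt n.$$
As $b\to\infty$, each paired response divided by $b$ tends to $1/(1-\rho)<1$. Choose $b\ge2\sqrt n$ so large that, with probability at least $3/4$, all paired responses have modulus at most $b$. We work on the intersection of the two events.

Suppose that $\mathcal S$ omits the indicator of a unit $i$ with partner $i'$. Its error at $i$ is $(\hat\rho_{\mathcal S}-\rho)Y_{i'}-b$. If $|\hat\rho_{\mathcal S}-\rho|\le1/2$, the loss is at least $b^2/4\ge n$. Otherwise it is at least $n/16$.

For the wide model, the concentrated log-likelihood at $r$ is, up to a constant,
$$\tfrac p2\log(1-r^2)+h\log(1-r^3)-\tfrac n2\log(1+r^2-2mr).$$
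If its maximizer $\hat\rho$ exceeds $-1/2$, the loss is at least $cn$. Otherwise $\hat\rho=-e^{-t}$ with $0<t\le\log2$, and the likelihood equation reads
$$p\Big(\coth t-\tanh\frac{3t}2\Big)=n\Big(\frac{\sinh t}{\cosh t+m}-\tanh\frac{3t}2\Big).$$
The left side is at least $p(1/t-1)\ge0.3\,p/t$. On the right, the terms linear in $t$ cancel when $m=-1/3$, so that side is at most $Cn(t^3+t/\sqrt n)$. Hence $p\le C(nt^4+\sqrt n\,t^2)$, which forces $t^2\ge c\sqrt{p/n}$. For large $n$ we obtain $\hat\rho-\rho\ge t/2-1/n\ge t/4$, and the loss is at least $c\sqrt{np}$. ∎

### B.5 Proof of Theorem 4

Put $\mathcal L=\sum_j|\log s_j(B)|$. Since $\tanh\log|f_j|=2\operatorname{Re}\kappa_j/(1+|\kappa_j|^2)$ and $|\kappa_j|\le1$, Weyl's inequality gives
$$\sum_j|\operatorname{Re}\kappa_j|\le\mathcal L.\tag{B.9}$$
Rescale both filters so that $S_0+S_1=2(I-\bar\rho W)$. Then $K$ is a real combination of $I$ and $G(\bar\rho)$.

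If $\bar\rho\ge0$, or if $K$ is scalar, the off-diagonal entries of $K$ have a common sign and $\operatorname{tr}K^2\ge0$. This gives $\sum|\kappa_j|^2\le2\sum(\operatorname{Re}\kappa_j)^2\le2\mathcal L$.

In the remaining case put $V=|\bar\rho|W$ and $Z=(I-V)(I+V)^{-1}$. Exchanging $S_0$ and $S_1$ changes neither side of the theorem. We may therefore write
$$K=\gamma(Z-x_0I),\qquad\gamma>0,\quad x_0\in\mathbb R.$$
The map $w\mapsto(1-|\bar\rho|w)/(1+|\bar\rho|w)$ sends the unit disc to a disc with real diameter $[x_-,x_+]\subset(0,\infty)$. Lemma 1(4) gives $\gamma(x_+-x_-)\le2$. So an eigenvalue $z=x+iy$ of $Z$, and the corresponding eigenvalue $\kappa=\gamma(z-x_0)$ of $K$, satisfy
$$y^2\le(x-x_-)(x_+-x)\le2x/\gamma,\qquad|\kappa|^2\le3|\operatorname{Re}\kappa|+2\gamma x_0.\tag{B.10}$$
With (B.9), this settles the case $x_0\le0$.

**The case $0<x_0<3/4$.** By (B.10) it suffices to prove $\gamma x_0n\le C\mathcal L$. Direct multiplication gives
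$$N:=S_1^\top S_1-S_0^\top S_0=4\gamma\{(1-x_0)I-x_0(V+V^\top)-(1+x_0)V^\top V\}.$$
Let $J$ index the columns of $W$ whose sums are at most 64. Then $|J^c|\le n/64$ and $\|W_{\cdot J}\|\le8$, so $\|(S_i)_{\cdot J}\|\le18$.

Write $N=H^\top\Theta H$, with $H=(B^\top B+I)^{1/2}S_0$ and $\Theta=(B^\top B-I)(B^\top B+I)^{-1}$. We have $\|\Theta\|_*\le\mathcal L$ and $H^\top H=S_0^\top S_0+S_1^\top S_1$. It follows that $\|N_{JJ}\|_*\le C\mathcal L$.

Suppose first that $\|V_{JJ}\|_F^2\le n/16$. Each row of $V$ has length at most one, so $\|V_{\cdot J}\|_F^2\le5n/64$. Therefore
$$\|N_{JJ}\|_*\ge\operatorname{tr}N_{JJ}\ge4\gamma n\Big(\frac14\cdot\frac{63}{64}-\frac74\cdot\frac5{64}\Big)=\frac7{16}\gamma n.$$
Otherwise, since $V$ is nonnegative with zero diagonal,
$$8\|N_{JJ}\|_*\ge-\langle N_{JJ},V_{JJ}\rangle\ge4\gamma x_0\|V_{JJ}\|_F^2\ge\gamma x_0n/4.$$
Either alternative gives the required bound.

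**The case $x_0\ge3/4$.** Let $\delta$ be a small absolute constant, and put
$$b=\delta\min\{1/x_0,\sqrt{\gamma/x_0}\}<1,\qquad V_b=\frac{1-b}{1+b}V,\qquad Z_b=(I-V_b)(I+V_b)^{-1}.$$
The expansions $Z_b=I+2\sum_{k\ge1}(-V_b)^k$ and $Z_b^{-1}=I+2\sum_{k\ge1}V_b^k$ show that $|(Z_b)_{ij}|\le(Z_b^{-1})_{ij}$. For all real $u,v$, consequently,
$$\operatorname{tr}(Z_b-uI)^2+\operatorname{tr}(Z_b^{-1}-vI)^2\ge0.$$
The eigenvalues of $Z_b$ are $(z_j+b)/(1+bz_j)$. Take $u=1/v=(x_0+b)/(1+bx_0)$, and multiply by $\gamma^2/(1-b^2)^2$. This gives
$$\sum_j\operatorname{Re}\{\kappa_j^2\,\omega(z_j)\}\ge0,\qquad\omega(z)=\frac1{(1+bz)^2(1+bx_0)^2}+\frac1{(z+b)^2(x_0+b)^2}.\tag{B.11}$$
Call an eigenvalue *near* if $|x-x_0|<\delta x_0$, and *far* otherwise.

For a near eigenvalue, $bx\le2\delta$, $bx_0\le\delta$ and, by (B.10), $b|y|\le2\delta$. The first term of $\omega$ is thus $1+O(\delta)$. The second term is bounded. Since $\operatorname{Re}\zeta^{-2}\ge-1/\{8(\operatorname{Re}\zeta)^2\}$, its real part is at least
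$$-\frac1{8x^2x_0^2}\ge-\frac{32}{81(1-\delta)^2}.$$
Fix $\delta$ so that $\operatorname{Re}\omega\ge1/2$ at every near eigenvalue. Using $|\kappa|\le1$, we obtain
$$\operatorname{Re}(\kappa^2\omega)\le-\tfrac12(\operatorname{Im}\kappa)^2+C|\operatorname{Re}\kappa|.$$

For a far eigenvalue, $\gamma x_0\le|\operatorname{Re}\kappa|/\delta\le1/\delta$. Hence $|\kappa|^2\le C|\operatorname{Re}\kappa|$ by (B.10), and
$$\gamma^2/b^2=\delta^{-2}\max\{(\gamma x_0)^2,\gamma x_0\}\le C|\operatorname{Re}\kappa|.$$
As $\operatorname{Re}z>0$, it follows that
$$|\kappa^2\omega|\le|\kappa|^2+\gamma^2(1/x_0+1/b)^2\le C|\operatorname{Re}\kappa|.$$

Inserting these bounds in (B.11) shows that $\sum_{\rm near}(\operatorname{Im}\kappa_j)^2\le C\sum_j|\operatorname{Re}\kappa_j|$. Add the real parts and the far eigenvalues, and apply (B.9). ∎

### B.6 Proof of Theorem 5

Covariates can conceal the extreme singular values of $B$. We therefore need a version of Theorem 4 that omits them.

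**Lemma 5.** *For an integer $1\le q\le n/24$, let $d=\sum_{2q<j\le n-2q}|\log s_j(B)|$. Then $\sum_j|\kappa_j|^2\le C\{d+\Lambda(q)\}$.*

*Proof.* Put $a=\frac14e^{-\Lambda(q)/q}$, and consider the filters $S_0+aS_1$ and $S_1+aS_0$. Their ratio is $\tilde B=(B+aI)(I+aB)^{-1}$, and their matrix $K$ is the original one multiplied by $(1-a)/(1+a)$. By Theorem 4 and the symmetry between $B$ and $B^{-1}$, it suffices to show that
$$\sum_j\log_+s_j(\tilde B)\le C\{d+\Lambda(q)\}.$$
The singular values decrease and $n-4q\ge2q$, so $\sum_{j>2q}\log_+s_j(B)\le2d$.

Let $m$ be the larger of $2q$ and the number of $j$ with $s_j(B)>1/(2a)$. Then $m\log\{1/(2a)\}\le C\Lambda(q)+2d$. Lemma 1(2) gives $\|\tilde B\|_\circ\le3/a$. By Lemma 1(3),
$$\sum_{j\le m}\log_+s_j(\tilde B)\le m\log(3/a)+m\Lambda(q)/q\le C\{d+\Lambda(q)\}.$$

For $j>m$, put $s=s_j(B)\le1/(2a)$. On a subspace of codimension $j-1$ we have $\|Bx\|\le s\|x\|$. There, $y=(I+aB)x$ satisfies $\|y\|\ge\|x\|/2$, and
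$$\|\tilde By\|^2-\|y\|^2=(1-a^2)(\|Bx\|^2-\|x\|^2)\le4(s^2-1)_+\|y\|^2.$$
Thus $\log_+s_j(\tilde B)\le4\log_+s$. These terms sum to at most $8d$. ∎

**Step 1: the checks.** Put $\lambda_*=1+4C_0$ and $C_1=1+2\lambda_*$. For an integer $1\le k<n$, define
$$\delta_k(\rho)=\min\{1,\ 1/s_{k+1}(G(\rho))\},$$
with $1/0=\infty$. This function is positive and 1-Lipschitz by Lemma 1(1). Let $h_k(\rho)$ be the power of two in $(\delta_k(\rho)/4,\delta_k(\rho)/2]$, and set
$$\mathcal G_k(\rho)=\{r\in(-1,1)\cap h_k(\rho)\mathbb Z:\ |r-\rho|\le2C_1\delta_k(\rho)\}.$$
This set has at most $16C_1+1$ points.

For each $k$ and each dyadic $r\in(-1,1)$, make the following choices once. Let $\Pi$ project orthogonally off the columns of $X$ and $G(r)X$ and the leading $k$ left singular vectors of $G(r)$. Then
$$J_1=\Pi,\qquad J_2=\delta_k(r)\Pi G(r)$$
are contractions that annihilate $X$. Choose contractions $T_1,\dots,T_4$ by Auerbach's lemma for the span of the four matrices $J_aJ_b^\top$. Let $\mathcal H_{k,r}$ consist of the sixteen contractions $J_a^\top T_mJ_b$.

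Let $\eta\in(0,1]$ be an absolute constant, fixed in Step 4. For an integer $\ell\ge1$ with $q=\ell(p+1)\le n/24$, we *accept $\theta$ at level $\ell$* if the following hold.

- $\|\xi_\theta\|^2\le2n$.
- With $\theta_0=\theta$, inequalities (B.3)–(B.5) hold for every $\theta_1$.
- $|\xi_\theta^\top H\xi_\theta-\operatorname{tr}H|\le k$ for all powers of two $k\in[\ell\sqrt n,n/4)$, all $r\in\mathcal G_k(\rho)$ and all $H\in\mathcal H_{k,r}$.

These conditions weaken as $\ell$ increases. They define a Borel set of pairs $(Y,\theta)$, so the Jankov–von Neumann theorem provides a Lebesgue measurable version of the estimator.

At the true value, each inequality in the third condition fails with probability at most $2e^{-ck/\sqrt n}$. Summing over $k$ and using Lemma 4, the true value is accepted at level $\ell$ with probability at least $1-Ce^{-c\eta^2\ell}$.

In Steps 2–4, $\theta_0$ and $\theta_1$ are any two values accepted at level $\ell$. We write $s_j=s_j(B)$. Constants do not depend on $\eta$ until it is fixed.

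**Step 2: a common grid point.** Since $\|\Delta\|^2\le8n$, applying (B.5) in both orders gives $1/\lambda_*\le\lambda\le\lambda_*$. Adding (B.4) for the two orders gives
$$\mathcal E:=\sum_{2q<j\le n-2q}(s_j-s_j^{-1})^2\le8q+2\eta\|\Delta\|^2+20\sqrt q\,\|\Delta\|\le3\eta\|\Delta\|^2+108q/\eta.\tag{B.12}$$
Let $k$ be the smallest power of two with $k\ge\ell\sqrt n+2q+\mathcal E$. We claim that
$$\sum_j\min\{1,|s_j^2-1|\}\le Ck.\tag{B.13}$$
This is trivial if $k\ge n/4$, so assume $k<n/4$.

If $s_{k+1}>2$, then more than $k-2q$ terms of $\mathcal E$ exceed one, contrary to the choice of $k$. Hence $s_{k+1}(B)\le2$, and likewise $s_{k+1}(B^{-1})\le2$. The identity $(\rho_1-\rho_0)G(\rho_0)=I-B/\lambda$ and its counterpart for the reverse order give
$$|\rho_1-\rho_0|\le C_1\min\{\delta_k(\rho_0),\delta_k(\rho_1)\}.$$

To find a common grid point, suppose for instance that $\delta_k(\rho_0)\ge\delta_k(\rho_1)$. Round $\rho_0$ towards zero to a multiple $r$ of $h_k(\rho_0)$. Then $r$ is also a multiple of $h_k(\rho_1)$. The Lipschitz property gives
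$$\delta_k(\rho_0)\le(1+C_1)\delta_k(\rho_1),\qquad\delta_k(r)\ge\delta_k(\rho_0)/2.$$
Therefore $r\in\mathcal G_k(\rho_0)\cap\mathcal G_k(\rho_1)$, and $|r-\rho_i|\le4C_1\delta_k(r)$ for both $i$.

**Step 3: proof of (B.13).** Use the matrices attached to $(k,r)$, and put
$$H_0=\Pi(I-\rho_0W)(I-rW)^{-1}=\Pi-(\rho_0-r)\Pi G(r),$$
$$H_1=H_0B=\lambda\{\Pi-(\rho_1-r)\Pi G(r)\}.$$
Both are combinations of $J_1$ and $J_2$ with bounded coefficients. Both annihilate $X$, so (A.1) gives
$$v:=H_0\xi_1=H_1\xi_0.$$
Acceptance of $\theta_0$ shows that $v^\top T_mv$ is within $Ck$ of $\langle T_m,H_1H_1^\top\rangle$. Acceptance of $\theta_1$ shows that it is within $Ck$ of $\langle T_m,H_0H_0^\top\rangle$. By the choice of the $T_m$,
$$\|H_0(BB^\top-I)H_0^\top\|_*\le Ck.$$

Let $D=(I-rW)(I-\rho_0W)^{-1}=I-(r-\rho_0)G(\rho_0)$. Then $DH_0=D\Pi D^{-1}$ differs from $I$ by a matrix of rank at most $k+2p\le2k$. Deleting the leading $k$ singular values of $G(\rho_0)$ turns $D$ into a matrix $D'$ with $\|D'\|\le1+2C_1$ and $\operatorname{rank}(D'H_0-I)\le3k$.

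Thus $BB^\top-I$ differs by rank at most $6k$ from $D'H_0(BB^\top-I)H_0^\top D'^\top$, whose nuclear norm is at most $Ck$. This proves (B.13).

**Step 4: accepted values have close residuals.** For every $s>0$,
$$|\log s|\le C\big[\min\{1,|s^2-1|\}+(s-s^{-1})^2\big].$$
So (B.13), the bound $\mathcal E\le k$ and Lemma 5 give $\sum|\kappa_j|^2\le C\{k+\Lambda(q)\}$.

We have $(1-t)S_0+tS_1=\frac12(S_0+S_1)\{I+(2t-1)K\}$. For $t_*\le t\le1-t_*$, it follows that
$$|\varphi''(t)|=4\left|\sum_j\frac{\kappa_j^2}{\{1+(2t-1)\kappa_j\}^2}\right|\le t_*^{-2}\sum_j|\kappa_j|^2.$$
Now add (B.3) for the two orders. For some $t,t'\in[t_*,1/2]$,
$$\tfrac12\|\Delta\|^2\le\varphi'(1-t')-\varphi'(t)+2C_0\Lambda(q).$$
Hence $\|\Delta\|^2\le C_2\{k+\Lambda(q)\}$, where $C_2\ge1$ is absolute and does not depend on $\eta$.

Fix $\eta=1/(12C_2)$. Using $k\le2(\ell\sqrt n+2q+\mathcal E)$ and (B.12), we can absorb the term in $\|\Delta\|^2$ on the right. Since $q\le\Lambda(q)\le2\ell\Lambda(p)$, this leaves
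$$\|\Delta\|^2\le C\ell\{\sqrt n+\Lambda(p)\}.\tag{B.14}$$

**Step 5: the risk.** Let $\theta_0$ be true and $\theta_1=\hat\theta$. Whenever $\hat\theta$ is accepted at level $\ell$, (A.1) and (B.5) for the pair $(\theta_1,\theta_0)$ give
$$\sqrt L\le\|\Delta\|+\sqrt{2n}\,|\lambda^{-1}-1|\le C(\sqrt q+\|\Delta\|).$$
Here $q\le n$ and $\|\Delta\|\le\sqrt{2n}+\|\xi_0\|$. If no value is accepted, then $L=\|\xi_0\|^2$. In all cases $\tilde L\le Cn$.

If $\theta_0$ is accepted at level $\ell$, then so is $\hat\theta$, and (B.14) applies. Therefore
$$P\big[\tilde L>C\ell\{\sqrt n+\Lambda(p)\}\big]\le Ce^{-c\ell}.$$
When $\ell(p+1)>n/24$, the same bound follows from $\tilde L\le Cn$. The theorem now follows from (B.7). ∎
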